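\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\wt}[1]{\underline{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vis}{\mathrm{v}}
\newcommand{\I}{\mathrm{i}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\re}{Re}

\title{An exponential lower bound for the adaptive compression method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive compression method computes the lowest $n$ eigenvectors of an $N\times N$ Hermitian matrix $A+B$, with $B$ negative definite, by repeatedly replacing $B$ with a matrix of rank $n$. Lin and Lindsey bounded its local rate in terms of the ratio of $\norm{B}$ to the spectral gap, and proved global convergence for almost all data. We determine for which ratios a uniform global rate exists. If the ratio is at most $1$, the error angle at least halves at every step, from almost every initial guess. If the ratio may be as large as $1+\eta$, for any fixed $\eta>0$, and $n$ is at most a small multiple of $N$, then the method can need $2^{\Omega(N)}$ steps in exact arithmetic. This happens from the standard initial guess and, with probability $1-e^{-\Omega(N)}$, from a random one. In the examples $A+B$ has a constant relative gap, and the condition number of $B$ is at most $2^{O(N^2)}$.
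\end{abstract}

\section{Introduction}

Linearizing and discretizing a Hartree-Fock-like equation produces an eigenvalue problem
\begin{equation}\label{eqn:eig}
(A+B)v_i=\lambda_iv_i,\qquad i=1,\ldots,n.
\end{equation}
The matrices $A,B\in\KK^{N\times N}$ are Hermitian, where $\KK$ is $\RR$ or $\CC$. The matrix $B\prec0$ represents the Fock exchange operator and is by far the more expensive one to apply. We list the eigenvalues in increasing order and assume that $\lambda_g:=\lambda_{n+1}-\lambda_n>0$. The goal is the \emph{density matrix} $P$ of $A+B$, that is, the orthogonal projector onto the span of its lowest $n$ eigenvectors. All norms below are Euclidean or spectral.

The adaptively compressed exchange method of Lin \cite{Lin} economizes on products with $B$. For a rank-$n$ orthogonal projector $Q=VV^*$, put $\wt B[Q]=BV(V^*BV)^{-1}V^*B$, and let $\FF(Q)$ be the density matrix of $A+\wt B[Q]$. The method is the iteration
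\begin{equation}\label{eqn:ace}
P^{(k+1)}=\FF(P^{(k)}),
\end{equation}
and each step costs $n$ products with $B$. We write $\lambda_i\{H\}$ for the $i$-th smallest eigenvalue of $H$, and $\lambda_i^{(k+1)}=\lambda_i\{A+\wt B[P^{(k)}]\}$. The \emph{standard initial guess} is the density matrix of $A$. A \emph{random initial guess} is drawn from the uniform distribution on rank-$n$ projectors.

Lin and Lindsey \cite{LL} proved two convergence theorems for \eqref{eqn:ace}. Near $P$ the convergence is linear, with asymptotic factor at most $\norm B/(\norm B+\lambda_g)$. Moreover, for almost every pair $(A,B)$ with $B\prec0$, almost every initial guess leads to $P$. The second theorem has no rate, so neither theorem bounds the total number of products with $B$. For subspace iteration, a random start adds only a factor of order $\log N$ to the count predicted by the local rate. One may therefore hope that the two theorems can be merged into a global estimate of the same kind.

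Our main result is that this fails, by an exponential margin, as soon as $\norm B$ is allowed to exceed $\lambda_g$.

\begin{theorem}[Exponential lower bound]\label{thm:main}
For every $\eta>0$ there is a constant $C$ with the following property, for both choices of $\KK$. Let $m,n\ge1$ and $N\ge C(m+n)$ be integers. Then there is a nonempty open set of Hermitian pairs $(A,B)$ with $B\prec0$ and
\[
\norm B\le(1+\eta)\lambda_g,\qquad \norm A\le C\lambda_g,\qquad \cond(B):=\norm B\norm{B^{-1}}\le 2^{Cm^2},
\]
for which the following holds from the standard initial guess, and with probability at least $1-e^{-N/C}$ from a random initial guess. For all $1\le k\le 2^m$, the iterate $P^{(k)}$ is uniquely defined and
\begin{equation}\label{eqn:stall}
\lambda_n^{(k+1)}>\lambda_{n+1},\qquad \norm{P^{(k)}-P}^2>\frac1{1+\eta}.
\end{equation}
\end{theorem}

The factor $1+\eta$ in the bound on $\norm B$ cannot be replaced by $1$. Let $\Theta(Q)=\arcsin\norm{Q-P}$ be the largest principal angle between the ranges of $Q$ and $P$.

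\begin{theorem}[Sharpness of the threshold]\label{thm:threshold}
Let $B\prec0$ and $\norm B\le\lambda_g$. If $\norm B=\lambda_g$, assume also that $\Theta(P^{(0)})<\pi/2$. Then all iterates are uniquely defined, and $\Theta(P^{(k+1)})\le\frac12\Theta(P^{(k)})$ for every $k\ge0$.
\end{theorem}

\begin{remark}
The threshold is the point at which the local bound $\norm B/(\norm B+\lambda_g)$ of \cite{LL} equals $1/2$. The set of pairs in Theorem \ref{thm:main} is open, so the global theorem of \cite{LL} applies to almost all of them. For these pairs the iteration does eventually converge with probability one, and its asymptotic factor is at most $(1+\eta)/(2+\eta)$.
\end{remark}

\subsection{Consequences for iteration bounds}

For $n\le N/(2C)$ we may take $m$ proportional to $N$, which gives $2^{\Omega(N)}$ steps. Hence the median number of steps needed to reach a fixed accuracy is not bounded by any polynomial in
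\[
N,\qquad \norm A/\lambda_g,\qquad \norm B/\lambda_g,\qquad \log\cond(B).
\]
It is not bounded by any function of the two ratios alone. Taking $m$ proportional to $\sqrt{\log N}$ instead gives examples with $\cond(B)\le N$ in which the number of steps exceeds every fixed power of $\log N$.

The eigenvalue problems in these examples are easy. Since $\norm{A+B}=O(\lambda_g)$, shifted subspace iteration from a random start solves them to fixed accuracy in $O(\log N)$ steps, with high probability. It also uses $n$ products with $B$ per step.

\subsection{Scope of the lower bound}

Theorem \ref{thm:main} concerns exact arithmetic. Its pairs come from a fixed point argument, are finely tuned, and do not arise from a physical system. We make no claim that the delay survives rounding errors. The theorem also leaves open whether the number of steps is bounded by a polynomial in the quantities above when $\log\cond(B)$ is replaced by $\cond(B)$.

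\subsection{Related work}

The closest work is \cite{LL}. It gives examples of dimension two and three in which particular initial guesses lead to a wrong fixed point. We know of no earlier lower bound for the time that \eqref{eqn:ace} takes to approach $P$ from a random initial guess. Local rates for general self-consistent field iterations are studied in \cite{BLL}. For the power and Lanczos methods from a random start see \cite{KW}, and for a lower bound of order $\log N$ on general matrix-vector algorithms see \cite{SER}.

Gradient descent shows a similar contrast between qualitative and quantitative convergence. It avoids strict saddle points almost surely \cite{Lee}, but Du et al.\ \cite{Du} showed that it can take exponential time to do so; see also \cite{Zuo}. Their objective is pieced together around a chain of saddle points, and each delay is longer than the previous one by a constant factor. We borrow the idea of geometrically growing delays. In an eigenvalue problem, however, only two matrices are at our disposal, and our mechanism is different. A single unstable direction is present throughout, and the nonlinearity of the compression cancels its growth again and again.

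Several classical ideas enter the proof. We rewrite the iteration using the Birman-Schwinger operator \cite{RS}. The cancellation is modeled on deadbeat observers in control theory \cite{Kailath}, and Lemma \ref{lem:factor} is a linear form of the graph transform \cite{HPS}. The proof of Theorem \ref{thm:threshold} adapts the double angle argument of Davis and Kahan \cite{DK}.

\subsection{Outline of the paper}

Section \ref{sec:factored} puts the iteration in factored form, and Section \ref{sec:threshold} proves Theorem \ref{thm:threshold}. Section \ref{sec:polygon} shows that the iteration can imitate a simple model defined by a decreasing sequence of $4\times4$ matrices. Section \ref{sec:lower} uses this model to prove Theorem \ref{thm:main}. Two calculations are deferred to the appendices.

\section{Adaptive compression in factored form}\label{sec:factored}

Write $B=-W^*W$, where $W$ is injective but need not be square. Let $\Pi$ be the orthogonal projector onto $W(\Ran Q)$. Then
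\begin{equation}\label{eqn:factored}
\wt B[Q]=-W^*\Pi W .
\end{equation}
The difference $\wt B[Q]-B=W^*(I-\Pi)W$ lies between $0$ and $\norm B$ and vanishes on $\Ran Q$. Therefore
\begin{equation}\label{eqn:E}
0\preceq\wt B[Q]-B\preceq\norm B\,(I-Q).
\end{equation}
Using $\Ran P$ as a trial space in the minimax principle gives
\begin{equation}\label{eqn:trial}
\lambda_n\{A+\wt B[Q]\}\le\lambda_n+\norm B\,\norm{Q-P}^2 .
\end{equation}

For $n=1$ a step reduces to a scalar equation. Let $\Pi_x$ be the orthogonal projector onto the span of a vector $x\neq0$.

\begin{lemma}[One-vector iteration]\label{lem:onevector}
Let $A\succeq0$ and $K(t)=W(A+t)^{-1}W^*$. Suppose that $t=t(x)>0$ satisfies
\begin{equation}\label{eqn:secular}
x^*K(t)x=|x|^2 .
\end{equation}
Then $-t$ is the only negative eigenvalue of $A-W^*\Pi_xW$, and it is simple. It has an eigenvector $v$ with
\[
Wv=\Phi(x):=K(t(x))\,x .
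\]
\end{lemma}

\begin{proof}
Take $v=(A+t)^{-1}W^*x$. By \eqref{eqn:secular}, $\Pi_xWv=x$, so $(A-W^*\Pi_xW)v=-tv$. A rank-one perturbation of $A\succeq0$ has at most one negative eigenvalue.
\end{proof}

\begin{remark}
A delay of order $\log\cond(B)$ is easy to produce, so the bound on $\cond(B)$ is an essential part of Theorem \ref{thm:main}. Take $A=\diag(0,1,2)$, $B=-\diag(\delta,2,1)$ and $W=(-B)^{1/2}$. Start from a fixed vector $v$ with $v_1\ne0$ and $2|v_2|<|v_3|$, and let $\delta\to0$. In the first step $t$ has order $\delta^2$, and $|\Phi(Wv)|$ has order $\delta^{-1/2}$. The map $\Phi$ never decreases the norm, and it at most doubles the second coordinate. So at least $\frac12\log_2(1/\delta)-O(1)$ steps are needed to approach the solution $e_2$.
\end{remark}

We use the Davis-Kahan theorem \cite{DK} in the following form. Let $H,H'$ be Hermitian, with $\lambda_{j+1}\{H\}-\lambda_j\{H\}\ge\gamma>0$ and $\norm{H'-H}\le\gamma/4$. Then their projectors onto the lowest $j$ eigenvectors differ in norm by at most $2\norm{H'-H}/\gamma$.

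\section{Convergence below the threshold}\label{sec:threshold}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
It suffices to treat one step from a projector $Q$ with $\alpha:=\norm B\sin^2\Theta(Q)<\lambda_g$. Put $E=\wt B[Q]-B$ and $H_\tau=A+B+\tau E$ for $0\le\tau\le1$. By \eqref{eqn:E}, $v^*Ev\le\alpha$ for unit vectors $v\in\Ran P$. Hence
\[
\lambda_n\{H_\tau\}\le\lambda_n+\alpha<\lambda_{n+1}\le\lambda_{n+1}\{H_\tau\}.
\]
The density matrix $Q_\tau$ of $H_\tau$ is thus well defined, and it moves continuously from $P$ to $\FF(Q)$.

Suppose that $\varphi=\Theta(Q_\tau)$ lies in $(0,\pi/4]$. Principal vectors provide unit vectors $v\in\Ran P$ and $w\perp\Ran P$ such that $v\cos\varphi+w\sin\varphi$ lies in $\Ran Q_\tau$, while $w\cos\varphi-v\sin\varphi$ is orthogonal to $\Ran Q_\tau$. These two vectors are $H_\tau$-orthogonal, and $v^*(A+B)w=0$. Taking real parts,
\[
(w^*H_\tau w-v^*H_\tau v)\sin2\varphi=-2\tau\re(v^*Ew)\cos2\varphi .
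\]
With $\mu=\tau w^*Ew$, the Cauchy-Schwarz inequality gives
\[
(\lambda_g-\alpha+\mu)\sin2\varphi\le2\sqrt{\alpha\mu}\,\cos2\varphi .
\]
In particular $\mu>0$. Since $\lambda_g-\alpha+\mu\ge2\sqrt{(\lambda_g-\alpha)\mu}$, we obtain $\sin^22\varphi\le\alpha/\lambda_g<1$. So $\Theta(Q_\tau)$ never equals $\pi/4$, and by continuity it stays below $\pi/4$. At $\tau=1$ we conclude that $\sin2\Theta(\FF(Q))\le\sin\Theta(Q)$, with both angles in $[0,\pi/2]$.
\end{proof}

The factor $1/2$ is attained for $n=1$, $A=\diag(1,2)$ and $B=-I$.

\section{A polygonal model of the iteration}\label{sec:polygon}

The map $\Phi$ depends on the curve $t\mapsto K(t)$ but not on its parametrization. By spreading the eigenvalues of $A$ over many scales, we can make this curve follow any decreasing polygon.

Let $K_0\succeq K_1\succeq\cdots\succeq K_J=0$ be Hermitian $4\times4$ matrices, and put $X_j=K_{j-1}-K_j$. Fix $0<\eps<1/2$, $\Delta\ge100$ and an integer $N_1\ge0$. Set $N_0=4J+1$ and $a_j=\eps^{2(J-j)}$ for $0\le j\le J$. Define
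\begin{gather*}
A_0=0\oplus a_1I_4\oplus\cdots\oplus a_JI_4\in\KK^{N_0\times N_0},\\
W_0=\big(\sqrt{a_0}\,e_4,\ (a_1X_1)^{1/2},\ \ldots,\ (a_JX_J)^{1/2}\big)\in\KK^{4\times N_0},
\end{gather*}
and
\begin{equation}\label{eqn:A1W1}
A_1=A_0\oplus\Delta I_{N_1},\qquad
W_1=\begin{pmatrix}W_0&0\\ \eps\sqrt{a_0}\,I_{N_0}&0\\0&I_{N_1}\end{pmatrix}.
\end{equation}
The middle block row makes $W_1$ injective, with smallest singular value at least $\eps\sqrt{a_0}\ge a_0$. The last block will carry most of the weight of a random initial guess. From now on $K(t)$, $t(x)$ and $\Phi$ refer to $A_1$ and $W_1$. Vectors and matrices of size at most four are padded with zeros when necessary.

Let $D=0_{4+N_0}\oplus\Delta^{-1}I_{N_1}$. The \emph{model map} of the $j$-th edge is
\[
\Phi_j(x)=\big(K_j+\theta_j(x)X_j+D\big)x,\qquad
\theta_j(x)=\frac{|x|^2-x^*(K_j+D)x}{x^*X_jx}.
\]
Thus $\theta_j(x)$ selects the point of the edge at which the analogue of \eqref{eqn:secular} holds. We call $x$ \emph{$\Lambda$-admissible} for this edge if
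\[
\tfrac12\le|x|\le4,\qquad x^*X_jx\ge1/\Lambda,\qquad 2/\Lambda\le\theta_j(x)\le1-2/\Lambda .
\]
All derivatives in this paper are taken over $\RR$.

\begin{lemma}[Realization]\label{lem:realize}
There is an absolute constant $c_0$ such that the following holds. Let $\Lambda\ge\max(4,\norm{K_0})$ and $\Lambda^{c_0}\eps^2\le1$. If $x$ is $\Lambda$-admissible for an edge $j<J$, then $t(x)$ exists and lies in $[a_j/\Lambda,\Lambda a_j]$. At $x$, the derivatives of orders $0,1,2$ of $\Phi_j$ are bounded by $\Lambda^{c_0}$, and those of $\Phi-\Phi_j$ by $\Lambda^{c_0}\eps^2$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:realize}.
\end{proof}

\section{Lower bound analysis}\label{sec:lower}

\subsection{Outline of the proof of the lower bound}

Most of the steps will use edges on the ray through $K_*=\diag(\kappa,1,q,0)$, where $\kappa$ is large and $q$ is slightly below $1$. On such an edge the model is the power method. On the leading coordinates $(\xi,1,z)$ it acts by $\xi\mapsto\kappa\xi$ and $z\mapsto qz$. The desired eigenvector corresponds to large $\xi$. The slowly decreasing coordinate $z$ serves as a clock, since it determines the current position on the polygon.

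At prescribed readings of the clock we insert very short edges. On these, $\theta_j(x)$ is very sensitive to $x$, and this adds a rank-one term of our choosing to the Jacobian. We call such a step a \emph{reset} (Section \ref{sec:resets}). Two resets in the real case, or four in the complex case, annihilate the linearized error in $(\xi,z)$. Such a cycle of resets roughly squares the distance to a distinguished orbit. The next cycle can then be longer by a constant factor, despite the growth in $\xi$. So $O(m)$ edges suffice for $2^m$ steps.

The main difficulty is that the errors must become doubly exponentially small in $m$, whereas a moderately conditioned $B$ realizes the model only to singly exponential accuracy. The remaining coordinates contract during the long intervals between resets, but they also feed back into $(\xi,z)$. In Section \ref{sec:exact} we use Brouwer's theorem to tune all resets simultaneously, so that the cancellation is exact with this feedback included. Section \ref{sec:stable} proves that the resulting orbit attracts its neighbors. The last three subsections pass to general $n$ and show that almost all of the initial guesses, in the sense of Theorem \ref{thm:main}, are carried to this orbit in three steps.

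\subsection{Parameters and the reference sequence}

Fix $\kappa\ge8$ with $(\kappa+1)/(\kappa-3)<1+\eta$. The constant $\Delta$, and then an exponent $b$, will be chosen large in terms of $\kappa$. It suffices to treat $m\ge m_0(\kappa,\Delta,b)$, since the example for $m_0$ also serves for smaller $m$ after $C$ is enlarged. Put
\[
h=8^{-m},\quad q=1-h,\quad \zeta_i=h^{2^{i+1}}\ (1\le i\le4),\quad \sigma=h^{70},\quad \beta=h^{72},\quad \eps=h^b .
\]
Thus $\zeta_1=h^4$, $\zeta_{i+1}=\zeta_i^2$ and $\beta\le\zeta_4^2$. We write $O(X)$ for a quantity bounded by $cX$, and $O_*(X)$ for one bounded by $h^{-c}X$. \emph{In both cases $c$ depends only on $\kappa$.} In particular, a large $b$ makes $O_*(\eps)$ smaller than any prescribed power of $h$. Admissible will mean $h^{-71}$-admissible.

We use the chart
\[
y=(\xi,z,u)\in\KK\times\KK\times\KK^{1+N_0+N_1},\qquad x(y)=(\xi,1,z,u).
\]
The map $\pi$ sends every nonzero multiple of $x(y)$ to $y$. We call $y^\vis=(\xi,z)$ the \emph{visible} part of $y$ and $u$ the \emph{hidden} part. Let $L=\diag(\kappa,q)$ act on the visible part. The visible space has real dimension $\ell=2$ or $\ell=4$, and we give it the ordered basis
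\begin{align*}
&f_1=(1,0),\quad f_2=(0,1)&&\text{if }\KK=\RR,\\
&f_1=(1,0),\quad f_2=(\I,0),\quad f_3=(0,\I),\quad f_4=(0,1)&&\text{if }\KK=\CC.
\end{align*}
In this basis $L$ is diagonal, with nonincreasing entries.

Step $k$ leads from index $k$ to index $k+1$. We divide the steps $0,\ldots,T-1$ into $3m$ \emph{cycles}. Cycle $r$ consists of $\ell+1$ \emph{drifts}, each made of $p_r$ \emph{ordinary} steps. The drifts are separated by $\ell$ single steps, the \emph{resets} of types $\ell,\ell-1,\ldots,1$, in this order. The lengths are
\[
p_1=216m,\qquad p_{r+1}=\lfloor3p_r/2\rfloor\ge4p_r/3 .
\]
Since $(4/3)^3>2$ and $(3/2)^3<4$, we have $2^m\le T\le4^m$ for large $m$. A \emph{run} is a maximal interval of indices joined by ordinary steps. The last index of a run is either a reset or $T$.

Define the reference points $\bar y_k=(\bar\xi_k,\bar z_k,0)$, $0\le k\le T$, as follows.
\begin{itemize}
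\item Put $\bar z_k=q^k$, with one exception: if $\KK=\CC$, put $\bar z_k=q^k(1+\I\zeta_3)$ on each run that directly follows a reset of type $3$.
\item At the last index $k$ of a run, put $\bar\xi_k=\zeta_1$ if $k$ is a reset of type $1$. Put $\bar\xi_k=\I\zeta_2$ if $\KK=\CC$ and $k$ is a reset of type $2$. Otherwise put $\bar\xi_k=0$. Extend backward through the run by $\bar\xi_{k-1}=\bar\xi_k/\kappa$.
\end{itemize}
Then $\bar y_0=(0,1,0)$, and $|\bar\xi_k|\le\kappa^{-p_1}\le\beta$ at the first index of each run. Consequently
\begin{equation}\label{eqn:ref}
\bar y_{k+1}^\vis-L\bar y_k^\vis=\begin{cases}0&\text{at an ordinary step},\\ O(\zeta_i)&\text{at a reset of type }i.\end{cases}
\end{equation}
Let $\mathcal B_k$ be the closed ball of radius $2\beta$ about $\bar y_k$.

On the ray through $K_*=\diag(\kappa,1,q,0)$, the model selects the matrix $s(x)K_*$, where $s(x)=x^*(I-D)x/x^*K_*x$. For $y\in\mathcal B_k$,
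\begin{equation}\label{eqn:sk}
s(x(y))=s_k+O(h^4),\qquad s_k:=1+\frac{hq^{2k}}{1+q^{2k+1}}.
\end{equation}
For $k\le T$ we have $q^k\ge1-Th\ge3/4$, and therefore
\begin{equation}\label{eqn:clock}
1+h/3\le s_k\le1+h,\qquad s_k-s_{k+1}\ge h^2/8 .
\end{equation}

\subsection{Resets}\label{sec:resets}

Each reset $k$ has two parameters, a \emph{target} $\chi_k\in\KK^2$ and a \emph{gain} $g_k\in\KK^2$. They are subject to
\begin{equation}\label{eqn:params}
|\chi_k-\bar y_{k+1}^\vis|\le\beta,\qquad |g_k|\le h^{-33}.
\end{equation}

\begin{lemma}[Reset edge]\label{lem:reset}
Let $k$ be a reset of type $i$. There are Hermitian matrices $K_k^+\succeq K_k^-$, supported on the first three coordinates and continuous in $(\chi_k,g_k)$, with $K_k^\pm=s_kK_*+O(h^4)$. The edge between them has the following properties.
\begin{enumerate}
\item For every $y\in\mathcal B_k$, the vector $x(y)$ is admissible.
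\item In the chart, the model map sends $\bar y_k$ to $(\chi_k,0)$. Its Jacobian there is block diagonal, with visible block $L_k+g_k\omega_k$.
\end{enumerate}
Here $L_k=L+O(\zeta_i)$, and $\omega_k$ is a real linear functional of norm $O(1)$, continuous in $\chi_k$, such that
\begin{equation}\label{eqn:omega}
|\omega_k(f_i)|\ge\zeta_i/4,\qquad \omega_k(f_j)=O(\beta)\quad\text{for }j<i .
\end{equation}
\end{lemma}

\begin{proof}
Let $x=x(\bar y_k)$, and let $\tilde x$ be the multiple of $x((\chi_k,0))$ with $x^*\tilde x=|x|^2$. The vector $r=\tilde x-s(x)K_*x$ is orthogonal to $x$. It is $O(\zeta_i)$ by \eqref{eqn:ref} and \eqref{eqn:params}. Set
\[
K^\circ=s(x)K_*+\frac{rx^*+xr^*}{|x|^2},
\]
so that $K^\circ x=\tilde x$. On $\KK^3$, the kernel of $\pi'(\tilde x)$ is spanned by $\tilde x$, and $x^*\tilde x\ge1$. Hence there is a unique $w\in\KK^3$ with
\[
x^*w=1,\qquad -2\pi'(\tilde x)w=g_k,
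\]
and $|w|=O(h^{-33})$. Put $K_k^\pm=K^\circ\pm\sigma ww^*$. These matrices equal $s_kK_*+O(h^4)$.

Let $\psi(\hat x)=\hat x^*(K^\circ+D-I)\hat x$, so that $\psi(x)=0$. At $\hat x$, the edge parameter and the model map are
\[
\frac12-\frac{\psi(\hat x)}{2\sigma|w^*\hat x|^2}
\qquad\text{and}\qquad
(K^\circ+D)\hat x-\frac{\psi(\hat x)}{|w^*\hat x|^2}\,ww^*\hat x .
\]
If $|\hat x-x|\le2\beta$, then $w^*\hat x=1+O(h^{39})$, and the edge parameter is $\frac12+O(\beta/\sigma)$. This proves the first property.

The model map sends $x$ to $\tilde x$. Its derivative at $x$ is
\[
v\mapsto(K^\circ+D)v-2w\re(d^*v),\qquad d=\tilde x-x .
\]
Identify a visible tangent vector $(\xi,z)$ with $(\xi,0,z)$. Then the second property holds with $L_k=\pi'(\tilde x)K^\circ$ and $\omega_k(f)=\re(d^*f)$. If $r$ were zero, $L_k$ would equal $L$. So $L_k=L+O(\zeta_i)$.

It remains to check \eqref{eqn:omega}. The first coordinate of $d$ is $-\bar\xi_k+O(\beta)$. This settles the cases in which $f_i$ is a $\xi$-direction. In the other cases $\bar\xi_k=0$, and $z=\bar z_k$ is real and lies in $[3/4,1]$. With $z_+=\bar z_{k+1}$, the third coordinate of $d$ is
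\[
\frac{z_+-z}{1+zz_+}+O(\beta).
\]
For type $\ell$ we have $z_+=qz$, and the fraction is real with modulus at least $h/3$. For type $3$ we have $z_+=qz(1+\I\zeta_3)$. The fraction then has imaginary part $(1+z^2)qz\zeta_3/|1+zz_+|^2\ge\zeta_3/3$.
\end{proof}

We can now specify the polygon. Let $x_\circ=(0,1,1/q,1)^T$. The first two vertices are
\[
K_0=2K_*+2x_\circ x_\circ^*,\qquad K_1=2K_* .
\]
Next come four vertices for each reset $k$, in increasing order of $k$:
\[
(s_k+h^3)K_*,\qquad K_k^+,\qquad K_k^-,\qquad (s_k-h^3)K_* .
\]
The last two vertices are $K_{J-1}=(1+h/4)K_*$ and $K_J=0$. This sequence is decreasing by \eqref{eqn:clock} and Lemma \ref{lem:reset}, and $J=12\ell m+3$.

Let $k$ be an ordinary step and $y\in\mathcal B_k$. By \eqref{eqn:sk} and \eqref{eqn:clock}, $x(y)$ is admissible for the edge on the ray that contains $s_kK_*$. In the chart, the visible part of the model map is exactly $Ly^\vis$. At every step, ordinary or not, the second coordinate of the model image of $x(y)$ is $1+O(h)$. The hidden part in the chart is $Du$ divided by that coordinate.

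Define the true map in the chart by $G(y)=\pi(\Phi(x(y)))$. For large $b$, Lemma \ref{lem:realize} gives the following facts on the balls $\mathcal B_0,\ldots,\mathcal B_{T-1}$, uniformly in the parameters \eqref{eqn:params}.
\begin{enumerate}
\item[(G1)] The map $G$ is within $O_*(\eps^2)$ of the model map in the $C^2$ norm. Its first two derivatives are $O_*(1)$.
\item[(G2)] If the hidden part of $y$ has norm at most $\eps$, then so does that of $G(y)$.
\item[(G3)] We have $2a_0\le t(x)\le\eps$ at $x=x(y)$. The same holds at every point that is admissible for an edge $j<J$.
\end{enumerate}
Both $G$ and $G'$ are jointly continuous in $y$ and the parameters. Indeed, $W_1$ is continuous in the vertices, and $t(x)$ is a simple root of \eqref{eqn:secular}.

\subsection{An exact orbit}\label{sec:exact}

The next lemma says that the Jacobian of a long drift has rank $\ell$ up to an exponentially small error. Blocks refer to the visible and hidden parts.

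\begin{lemma}[Factorization of a drift]\label{lem:factor}
Let $\delta\le1/\Delta$. Consider $p$ real block matrices $M$, each satisfying
\[
\norm{M_{11}-L},\ \norm{M_{12}},\ \norm{M_{21}}\le\delta,\qquad\norm{M_{22}}\le3/\Delta .
\]
Their product can be written as
\begin{equation}\label{eqn:factor}
\begin{pmatrix}I\\U\end{pmatrix}R\begin{pmatrix}I&Y\end{pmatrix}+\begin{pmatrix}0&0\\0&S\end{pmatrix},
\qquad \norm U,\norm Y\le4\delta,\quad\norm S\le(4/\Delta)^p,
\end{equation}
where $R$ is a product of $p$ matrices within $2\delta$ of $L$. The matrices $U,R,Y,S$ depend continuously on the factors.
\end{lemma}

\begin{proof}
See Appendix \ref{app:factor}.
\end{proof}

\begin{proposition}[Exact cancellation]\label{prop:orbit}
The parameters \eqref{eqn:params} can be chosen so that $G$ has an orbit $y_k=\bar y_k+O_*(\eps)$, $0\le k\le T$, with the following properties. Every product of consecutive Jacobians $G'(y_k)$ within cycle $r$ has norm at most $\Gamma^{p_r}$. The product over the whole cycle has norm at most $\Gamma^{p_r}(4/\Delta)^{p_r}$. The constant $\Gamma$ depends only on $\kappa$.
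\end{proposition}

\begin{proof}
Let $\mathcal S$ be the compact convex set whose elements consist of parameters satisfying \eqref{eqn:params} and of points $y_0,\ldots,y_T$ with $|y_k^\vis-\bar y_k^\vis|\le\beta$ and $|u_k|\le\eps$. We define a continuous map of $\mathcal S$ into itself and mark its outputs with a plus sign. In the definition, $G$ is the map belonging to the input parameters.

\smallskip\noindent\emph{The points.}
Put $u_0^+=0$, and let $u_{k+1}^+$ be the hidden part of $G(y_k)$. On each run, solve
\[
(y_{k+1}^+)^\vis=L(y_k^+)^\vis+\big(G(y_k)^\vis-Ly_k^\vis\big),
\]
with $z^+=\bar z$ at the first index and $\xi^+=\bar\xi$ at the last. The forcing term is $O_*(\eps^2)$ by (G1). The equation for $z$ is solved forward, with multiplier $q<1$. The equation for $\xi$ is solved backward, with multiplier $1/\kappa$. Since $T\le1/h$, we obtain $y_k^+=\bar y_k+O_*(\eps)$. Also $|u_k^+|\le\eps$ by (G2).

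\smallskip\noindent\emph{The targets.}
At a reset put
\[
\chi_k^+=(y_{k+1}^+)^\vis+\chi_k-G(y_k^+)^\vis .
\]
Lemma \ref{lem:reset} and (G1) give $G(y_k^+)^\vis=\chi_k+O_*(\eps)$. So $\chi_k^+=\bar y_{k+1}^\vis+O_*(\eps)$.

\smallskip\noindent\emph{The gains.}
Consider one cycle, and number its drifts $\ell,\ldots,0$ in order of time. The reset of type $i$ then lies between drifts $i$ and $i-1$. By (G1), Lemma \ref{lem:factor} applies to the Jacobians $G'(y_k^+)$ of drift $i$, with $\delta=O_*(\eps)$. Call the resulting matrices $U_i,R_i,Y_i$. For the reset $k$ of type $i$, define $F_i$ and $\hat L_i$ by
\[
F_i=\begin{pmatrix}I&Y_{i-1}\end{pmatrix}G'(y_k^+)\begin{pmatrix}I\\U_i\end{pmatrix}=\hat L_i+g_k\omega_k .
\]
By Lemma \ref{lem:reset} and (G1), $\hat L_i=L_k+O_*(\eps)=L+O(\zeta_i)$. Starting from the whole visible space $\Sigma_\ell$, set
\[
\Sigma_{i-1}=R_{i-1}\hat L_i(\Sigma_i\cap\ker\omega_k).
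\]
We claim that $\Sigma_i$ is the graph, over $\operatorname{span}_\RR(f_1,\ldots,f_i)$, of a linear map of norm $O(\zeta_i^2)$. We call this norm the slope.

The claim is trivial for $i=\ell$. Assume it for $i$, and let $\phi_j\in\Sigma_i$ be the vector above $f_j$. By \eqref{eqn:omega},
\[
|\omega_k(\phi_i)|\ge\zeta_i/8,\qquad\omega_k(\phi_j)=O(\zeta_i^2)\quad\text{for }j<i .
\]
So $\Sigma_i\cap\ker\omega_k$ has the basis
\[
\phi_j-\frac{\omega_k(\phi_j)}{\omega_k(\phi_i)}\,\phi_i=f_j+O(\zeta_i),\qquad j<i .
\]
For $i=1$ this gives $\Sigma_0=\{0\}$. For $i>1$, split $L=L^{(1)}\oplus L^{(2)}$ after the first $i-1$ basis vectors. A matrix $L+E$ takes the graph of $Z$ to the graph of
\[
(L^{(2)}Z+E_{21}+E_{22}Z)(L^{(1)}+E_{11}+E_{12}Z)^{-1}.
\]
The entries of $L$ are nonincreasing, so $\norm{L^{(2)}}\norm{(L^{(1)})^{-1}}\le1$. For small $E$, a slope of at most $1$ therefore grows by at most $O(\norm E)$. We apply this to $\hat L_i$ and to the at most $T$ factors of $R_{i-1}$. The slope of $\Sigma_{i-1}$ is then $O(\zeta_i)+O_*(\eps)=O(\zeta_{i-1}^2)$, which proves the claim.

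Now put
\[
g_k^+=-\hat L_i\phi_i/\omega_k(\phi_i).
\]
Then $|g_k^+|=O(1/\zeta_i)$, which is at most $h^{-33}$ for large $m$.

\smallskip\noindent\emph{The fixed point.}
We have defined a continuous map $\mathcal S\to\mathcal S$. By Brouwer's theorem it has a fixed point. There, the equations for the points and targets say that $y_{k+1}=G(y_k)$ at every step. The equation for the gains says that $F_i\phi_i=0$. Since $F_i=\hat L_i$ on $\ker\omega_k$, it follows that $R_{i-1}F_i\Sigma_i=\Sigma_{i-1}$. Hence, in every cycle,
\begin{equation}\label{eqn:zero}
R_0F_1R_1F_2\cdots R_{\ell-1}F_\ell=0 .
\end{equation}

Let $p=p_r$. The Jacobian has norm at most $2\kappa$ at ordinary steps, and $O_*(1)$ at the $\ell$ resets of the cycle. Since $p\ge216m$, every $O_*(1)$ quantity is bounded by the $p$-th power of a constant that depends only on $\kappa$. This gives the first bound.

For the second bound, replace the Jacobian of each drift by the first term of \eqref{eqn:factor}, one drift at a time. The resulting product vanishes by \eqref{eqn:zero}. The total change is at most
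\[
(\ell+1)(4/\Delta)^p\big((2\kappa)^p+1\big)^\ell\,O_*(1).
\]
This is at most $\Gamma^p(4/\Delta)^p$ for a suitable $\Gamma=\Gamma(\kappa)$.
\end{proof}

\subsection{Stability of the orbit}\label{sec:stable}

From now on the parameters are those of Proposition \ref{prop:orbit}. Enlarge $\Gamma=\Gamma(\kappa)\ge2$ so that, for all $p\ge216m$, the number $\Gamma^p$ also bounds $30p$, $2/\beta$ and the second derivative in (G1). Put $\nu=\Gamma^{-12}$, and require that $\Delta\ge4/\nu$. This is possible because $\Gamma$ does not depend on $\Delta$ or $b$.

\begin{lemma}[Trapping]\label{lem:trap}
Let $|\hat y_0-\bar y_0|\le\sqrt\eps$. Suppose that $|\hat y_{k+1}-G(\hat y_k)|\le\eps\nu^k$ whenever $k<T$ and $\hat y_j\in\mathcal B_j$ for all $j\le k$. If $b$ is large, then $\hat y_k\in\mathcal B_k$ for all $k\le T$.
\end{lemma}

\begin{proof}
The number $\nu^{p_1}$ is a power of $h$ whose exponent depends only on $\kappa$. So for large $b$ we have $|\hat y_0-y_0|\le\nu^{p_1}$ and $\eps\le\nu^{2p_1}$. We show by induction that the error $\hat y_k-y_k$ has norm at most $\delta:=\nu^{p}$ at the start of cycle $r$, where $p=p_r$.

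Throughout this cycle $\eps\nu^k\le\delta^2$. For $r=1$ this was just arranged, and for $r>1$ it follows from $k\ge3p_{r-1}\ge2p$. Suppose that the error has so far stayed at most $2\Gamma^p\delta$, which is at most $\beta$. Then the points $\hat y_k$ lie in their balls. By Taylor's theorem, each step multiplies the error by $G'(y_k)$ and adds a remainder of norm at most $5\Gamma^{3p}\delta^2$.

The cycle has at most $6p$ steps. After propagation, the remainders therefore contribute at most
\[
30p\,\Gamma^{4p}\delta^2\le\Gamma^{5p}\delta^2=\Gamma^{-19p}\le\delta .
\]
The initial error contributes at most $\Gamma^p\delta$. So the bound $2\Gamma^p\delta$ persists through the cycle. By Proposition \ref{prop:orbit}, the error at the end of the cycle is at most
\[
\Gamma^p\nu^p\delta+\Gamma^{-19p}\le\Gamma^{-18p}=\nu^{3p/2}\le\nu^{p_{r+1}}.\qedhere
\]
\end{proof}

\subsection{The pair $(A,B)$}\label{sec:pair}

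Take $N_1=N-(n-1)-N_0$. This is positive when $C$ is large, because $N_0=O(m)$. With $A_1,W_1$ as in \eqref{eqn:A1W1} and $\rho=a_0^4$, define
\[
A=(-\Delta I_{n-1})\oplus A_1,\qquad W=\rho I_{n-1}\oplus W_1,\qquad B=-W^*W .
\]
We require that $\Delta\ge2\kappa+2$.

Since $W_0W_0^*=(1+h/4)K_*+O(\eps^2)$, we have $\norm B<\kappa+1$, and the second largest eigenvalue of $W_1^*W_1$ is less than $2$. Let $H_1=A_1-W_1^*W_1$. Its compression to the coordinates of the block $a_JI_4=I_4$ is $(1-\eps^2a_0)I_4-(1+h/4)K_*$. Interlacing and $A_1\succeq0$ now give
\[
-\kappa-1\le\lambda_1\{H_1\}\le1-\kappa,\qquad -2\le\lambda_2\{H_1\}\le-h/4 .
\]
The remaining $n-1$ eigenvalues of $A+B$ lie below $-\Delta$. Therefore
\begin{equation}\label{eqn:spectrum}
\lambda_{n+1}\le-h/4,\qquad\lambda_g\ge\kappa-3 .
\end{equation}
Also $\norm A=\Delta$ and $\cond(B)\le(\kappa+1)\rho^{-2}=(\kappa+1)2^{48bmJ}$. So the three bounds on $(A,B)$ in Theorem \ref{thm:main} hold strictly when $C$ is large.

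For a rank-$n$ projector $Q$, split the projector $\Pi$ of \eqref{eqn:factored} according to $W=\rho I_{n-1}\oplus W_1$. Denote its lower right block by $Z$, and put $H_Z=A_1-W_1^*ZW_1$.

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $\Delta$ be large enough in terms of $\kappa$. Suppose that the off-diagonal block of $\Pi$ has norm at most $\delta\le1$, and that $\lambda_2\{H_Z\}-\lambda_1\{H_Z\}\ge a_0$. Let $v$ be a lowest unit eigenvector of $H_Z$. Then $A+\wt B[Q]$ has a positive gap above its $n$-th eigenvalue, and that eigenvalue equals $\lambda_1\{H_Z\}+O(\rho)$. The projector $\Pi^+$ belonging to $\FF(Q)$ satisfies
\[
\norm{\Pi^+-I_{n-1}\oplus\Pi_{W_1v}}\le\nu\delta .
\]
\end{lemma}

\begin{proof}
For $n=1$ there is nothing to prove. Otherwise, the off-diagonal part of $A-W^*\Pi W$ is $O(\rho\delta)$. Its upper diagonal block is $\preceq-\Delta$, and its lower diagonal block is $H_Z\succeq-\Delta/2$. The claims about eigenvalues follow from Weyl's inequality.

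By the Davis-Kahan theorem, the lowest $n-1$ eigenvectors span the graph over $\KK^{n-1}$ of a map of norm $O(\rho\delta/\Delta)$. Likewise, the $n$-th eigenvector is $(0,v)+O(\rho\delta/a_0)$, up to a phase. Now apply $W$. The graph becomes the graph of a map of norm $O(\delta/\Delta)$. Since $|W_1v|\ge a_0$, the image of the $n$-th eigenvector makes an angle $O(\rho\delta/a_0^2)=O(\delta/\Delta)$ with $(0,W_1v)$. So the two projectors differ by $O(\delta/\Delta)$, which is at most $\nu\delta$ for large $\Delta$.
\end{proof}

This is the last requirement on $\Delta$.

\subsection{The first step from a random initial guess}

Let $P_\circ$ be the projector onto the first $n-1+N_0$ coordinates of $\KK^N$. For a small constant $c_1=c_1(\kappa)\le1/2$, let $\mathcal G$ be the compact set of rank-$n$ projectors $Q$ with $\norm{P_\circ Q}\le c_1$.

\begin{lemma}\label{lem:prob}
If $C$ is large, a random initial guess lies in $\mathcal G$ with probability at least $1-e^{-N/C}$.
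\end{lemma}

\begin{proof}
Generate $\Ran Q$ by an $N\times n$ Gaussian matrix $X$. Then $\norm{P_\circ Q}\le\norm{P_\circ X}/\sigma_{\min}(X)$. A real standard Gaussian $r\times s$ matrix with $r\ge s$ satisfies each of the bounds $\sigma_{\max}\le\sqrt r+\sqrt s+\tau$ and $\sigma_{\min}\ge\sqrt r-\sqrt s-\tau$ with probability at least $1-e^{-\tau^2/2}$ \cite[Theorem II.13]{DS}. In the complex case, we apply the first bound to the real and imaginary parts of $P_\circ X$. We apply the second to the $N\times2n$ matrix $(\re X,-\operatorname{Im}X)$, whose smallest singular value is at most that of $X$.

Take $\tau=c_1\sqrt N/8$. For large $C$ we obtain $\norm{P_\circ X}\le c_1\sqrt N/2$ and $\sigma_{\min}(X)\ge\sqrt N/2$, except with probability at most $3e^{-\tau^2/2}\le e^{-N/C}$.
\end{proof}

\begin{lemma}[Focusing]\label{lem:focus}
Let $c_1$ be small enough, and let $Q\in\mathcal G$. Then Lemma \ref{lem:decouple} applies with $\delta=2\rho$, and $W_1v$ is a multiple of $e_4+O(\eps)$.
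\end{lemma}

\begin{proof}
Write $Q=VV^*$ with $V^*V=I$. We have $V^*W^*WV\succeq V^*(I-P_\circ)V\succeq1/4$. Hence, for every $x$,
\begin{equation}\label{eqn:Pibound}
|\Pi x|\le2|V^*W^*x| .
\end{equation}
This bounds the off-diagonal block of $\Pi$ by $2\rho$. If $x$ is supported on the four rows occupied by $W_0$, then $W^*x\in\Ran P_\circ$. So the leading $4\times4$ block of $Z$ is $O(c_1^2)$. Only the first edge of the polygon involves the fourth coordinate, and so \eqref{eqn:Pibound} also gives
\begin{equation}\label{eqn:Ze4}
|Ze_4|\le2|W_0^*e_4|=2\sqrt{a_0+2a_1}=O(\eps).
\end{equation}

Let $v_0$ be the first coordinate vector, which spans $\ker A_1$. Then $W_1v_0=\sqrt{a_0}\,(e_4+O(\eps))$. Put $\tilde K=W_1A_1^\dagger W_1^*$, where $A_1^\dagger$ is the pseudoinverse. From \eqref{eqn:A1W1} and $a_0/a_1=\eps^2$ we get $\tilde K=K_0+D+O(\eps^2)$. Thus, for small $c_1$,
\[
\norm{Z^{1/2}\tilde KZ^{1/2}}\le O(c_1^2)+1/\Delta+O(\eps^2)\le1/2 .
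\]
For $w\perp v_0$ it follows that
\begin{equation}\label{eqn:coercive}
w^*H_Zw\ge\tfrac12w^*A_1w,\qquad |W_1w|^2\le\norm{\tilde K}\,w^*A_1w .
\end{equation}
Hence $\lambda_2\{H_Z\}\ge a_1/2\ge a_0$, whereas $\lambda_1\{H_Z\}\le v_0^*H_Zv_0\le0$. This is the required gap.

By \eqref{eqn:coercive}, the lowest eigenvector is not orthogonal to $v_0$. Scale it as $v_0+w$ with $w\perp v_0$. Pairing the eigenvalue equation with $w$ gives
\[
\tfrac12w^*A_1w\le w^*\big(H_Z-\lambda_1\{H_Z\}\big)w=(W_1w)^*ZW_1v_0 .
\]
With \eqref{eqn:coercive} and \eqref{eqn:Ze4}, this yields $|W_1w|\le2\norm{\tilde K}\,|ZW_1v_0|=O(\eps\sqrt{a_0})$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $P^{(0)}\in\mathcal G$, and let $\Pi^{(k)}$ be the projector onto $W(\Ran P^{(k)})$. We construct vectors $x^{(k)}$, $k\ge1$, defined up to scaling, such that
\begin{equation}\label{eqn:track}
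\norm{\Pi^{(k)}-I_{n-1}\oplus\Pi_{x^{(k)}}}\le2\rho\nu^k .
\end{equation}
Lemmas \ref{lem:decouple} and \ref{lem:focus} give this for $k=1$, with $x^{(1)}=e_4+O(\eps)$.

Suppose that \eqref{eqn:track} holds and that $x^{(k)}$, suitably scaled, is admissible for an edge $j<J$. By Lemma \ref{lem:onevector} and (G3), the matrix $A_1-W_1^*\Pi_{x^{(k)}}W_1$ has its lowest eigenvalue in $[-\eps,-2a_0]$, and its other eigenvalues are nonnegative. It differs from $H_Z$ by $O(\rho\nu^k)$. So Lemma \ref{lem:decouple} applies, and it gives \eqref{eqn:track} for $k+1$ with $x^{(k+1)}=W_1v$. Together with \eqref{eqn:spectrum}, it also gives
\begin{equation}\label{eqn:final}
\lambda_n^{(k+1)}\ge-\eps-O(\rho)>-h/4\ge\lambda_{n+1}.
\end{equation}
By the Davis-Kahan theorem and $\sigma_{\min}(W_1)\ge a_0$, the angle between $x^{(k+1)}$ and $\Phi(x^{(k)})$ is
\begin{equation}\label{eqn:noise}
O(\rho\nu^k/a_0^2)=O(a_0^2\nu^k).
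\end{equation}

All vectors within $\beta$ of $e_4$ are admissible for the first edge, since $e_4^*X_1e_4=2$ and $\theta_1(e_4)=1/2$. Moreover $\Phi_1(e_4)=x_\circ$. All vectors within $\beta$ of $x_\circ$ are admissible for the second edge, since $s(x_\circ)=3/2+O(h)$. Moreover $\Phi_2(x_\circ)$ is a multiple of $K_*x_\circ=x(\bar y_0)$. Lemma \ref{lem:realize} and \eqref{eqn:noise} therefore give, after scaling,
\[
x^{(2)}=x_\circ+O_*(\eps),\qquad x^{(3)}=x(\bar y_0)+O_*(\eps).
\]

By \eqref{eqn:noise}, the points $\hat y_k=\pi(x^{(k+3)})$ satisfy the hypotheses of Lemma \ref{lem:trap}. They stay in the balls $\mathcal B_k$, and so the construction continues. Thus \eqref{eqn:final} holds for $1\le k\le T+2$, and every eigenvalue problem met along the way has a positive gap. Recall that $T\ge2^m$. The second inequality in \eqref{eqn:stall} follows from the first, by \eqref{eqn:trial} and $\norm B\le(1+\eta)\lambda_g$. Lemma \ref{lem:prob} gives the probability.

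For the standard initial guess, $\Pi^{(0)}=I_{n-1}\oplus\Pi_{W_1v_0}$. This already has the form required of $\Pi^{(1)}$ above. The same argument applies, with the index shifted by one.

Finally, the conclusion involves finitely many steps, a compact set of initial guesses, positive spectral gaps and strict inequalities. The standard initial guess is continuous in $A$, because $\lambda_{n+1}\{A\}-\lambda_n\{A\}=a_1>0$. So all the assertions persist on a neighborhood of $(A,B)$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:realize}}\label{app:realize}

Here $c$ denotes absolute constants. For $1/\Lambda\le\theta\le1-1/\Lambda$, put $t=a_j(1-\theta)/\theta$. Then $a_j/\Lambda\le t\le\Lambda a_j$ and $\theta=a_j/(a_j+t)$. Define
\[
E(\theta)=K(t)-(K_j+\theta X_j+D).
\]
Since $K_j=\sum_{i>j}X_i$, the leading $4\times4$ block of $E$ is
\[
\frac{a_0}t\,e_4e_4^*+\sum_{1\le i<j}\frac{a_i}{a_i+t}X_i-\sum_{i>j}\frac t{a_i+t}X_i .
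\]
Each scalar coefficient is at most $\Lambda\eps^2$, and the matrices $X_i\succeq0$ sum to $K_0$. So this block has norm at most $\Lambda^c\eps^2$. The other two diagonal blocks are
\[
\eps^2a_0(A_0+t)^{-1}\qquad\text{and}\qquad-\frac t{\Delta(\Delta+t)}I .
\]
They obey the same bound, the second because $j<J$ implies $t\le\Lambda\eps^2$. The only other nonzero blocks are $\eps\sqrt{a_0}\,W_0(A_0+t)^{-1}$ and its adjoint. Their norm is at most
\[
\eps\sqrt{a_0/t}\;\norm{W_0(A_0+t)^{-1}W_0^*}^{1/2}\le\Lambda^c\eps^2 .
\]

Applying $t\partial_t$ once or twice to $1/(a+t)$ or to $t/(a+t)$, with $a\ge0$, multiplies it by a factor of modulus at most one. So the same estimates hold for these derivatives of $E$. Since $\partial_\theta=-[\theta(1-\theta)]^{-1}t\partial_t$, the function $E$ and its first two derivatives in $\theta$ are bounded by $\Lambda^c\eps^2$.

For admissible $x$, equation \eqref{eqn:secular} reads
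\[
\theta=\theta_j(x)-\frac{x^*E(\theta)x}{x^*X_jx}.
\]
The last term and its first two derivatives in $(\theta,x)$ are bounded by $\Lambda^c\eps^2$. The first two derivatives of $\theta_j$ are bounded by $\Lambda^c$. If $c_0$ is large, the right side is a contraction of $[1/\Lambda,1-1/\Lambda]$ into its interior. It has a unique fixed point $\theta(x)$, which is smooth near $x$. Differentiating the equation twice shows that $\theta-\theta_j$ and its first two derivatives are bounded by $\Lambda^c\eps^2$. The lemma now follows from the definition of $\Phi_j$ and the identity
\[
\Phi(x)-\Phi_j(x)=\big(\theta(x)-\theta_j(x)\big)X_jx+E(\theta(x))x .\qquad\square
\]

\section{Proof of Lemma \ref{lem:factor}}\label{app:factor}

For $p=0$, take $U=0$, $Y=0$, $R=I$ and $S=I$. Multiplying \eqref{eqn:factor} on the left by a further factor $M$ gives an expression of the same form. With $F=M_{11}+M_{12}U$, the new matrices are
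\begin{align*}
R^+&=FR,& U^+&=(M_{21}+M_{22}U)F^{-1},\\
S^+&=(M_{22}-U^+M_{12})S,& Y^+&=Y+(R^+)^{-1}M_{12}S .
\end{align*}
Suppose that $\norm U\le4\delta$. Then $\norm{F-L}\le2\delta$. Since $\norm{L^{-1}}\le2$ and $\delta\le1/\Delta\le1/100$, we have $\norm{F^{-1}}\le3$. It follows that
\[
\norm{U^+}\le3(\delta+12\delta/\Delta)\le4\delta,\qquad
\norm{S^+}\le(3/\Delta+4\delta^2)\norm S\le(4/\Delta)\norm S .
\]
Summing the increments of $Y$ gives $\norm Y\le\sum_{k\ge0}3^{k+1}\delta(4/\Delta)^k\le4\delta$. Continuity is clear from the recursion. \hfill$\square$

\end{document}
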